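# Memory Limits of Fault Detectors for Output Feedback Barrier Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A safety controller that acts only when needed relies on a fault detector that bounds the barrier function from input-output data. The detector of He and Tanaka maximizes over all plant parameters, including those that the data have ruled out. We determine how much of this conservatism can be removed by a deterministic detector whose finitely many states depend continuously on the data. Consider any single-input single-output plant in their model with $d\ge2$ independent constant uncertain parameters, operated with bounded regressors. Suppose that the detector must come within $\eta$ of the best bound that the data support when the disturbance limit is enlarged by $\sigma>0$. For small $\eta$ and $\sigma$, the necessary and sufficient number of states is

$$\Theta\!\left(\frac{\sigma^{-(d-2)/2}}{\eta+\sqrt\sigma}\right).$$

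At a fixed small $\eta>0$, this stays bounded as $\sigma\to0$ for two parameters and diverges for three. We also construct three-parameter plants on which the He–Tanaka detector is arbitrarily conservative, yet has the best worst-case trigger level among all finite-order safe switching systems, up to a term proportional to the disturbance limit.

## I. Introduction

He and Tanaka [1] protect an uncertain linear plant by switching to a safety controller when an upper bound on a barrier function approaches $1$. Their bound evaluates an identifier-based state estimate [2] at the worst vertex of the parameter box. Their multivariable extension [3] also relies on the a priori parameter limits. An operator can therefore be overridden on account of a plant that the measurements have already excluded.

Set-membership identification is the natural remedy, and it has been combined with barrier functions [4]. The exact set of consistent parameters can grow in complexity with the data [5], so recursive methods enclose it in an ellipsoid [6] or a parallelotope [7]. These methods do not tell us what the best possible recursion could achieve. In particular, they leave open whether the conservatism in [1] comes from its design or from having finitely many states.

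This paper answers that question for the plant model of [1]. It makes three contributions.

1. In Sec. III, we prove the lower bound in the abstract for every plant with $d\ge2$ independent parameters and every vector norm barrier function. It also holds for the number of bits in a digital detector. Unbounded memory is known to be necessary for *exact* streaming linear programming [8], [9]. One-pass lower bounds of the form $(1/\epsilon)^{\Omega(d)}$ are known for approximate enclosing balls and support vector machines [10]. Our bound separates the two tolerances, has sharp exponents, and uses only data that the given plant can generate.

2. In Sec. IV, we construct a detector of matching order for bounded regressors. Classical convex approximation [11], [12] and streaming coresets [13] give the exponent $(d-1)/2$. We show that a fixed tolerance $\eta>0$ lowers it to $(d-2)/2$. For $d\ge3$, we also identify the exact limit on the accuracy of finite-order detectors at $\sigma=0$.

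3. In Sec. V, we give a third-order plant for each $\lambda\in(0,1)$, with disturbance limit $\bar w<1/15$ and input limit at least $\bar w^{-1/2}$. The detector of [1] never intervenes below barrier value $\lambda-12\bar w$. Every finite-order safe switching system sometimes intervenes although the data prove that the value has never exceeded $\lambda+\bar w$. With unlimited memory, intervention can wait until the data allow the value $1$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $a_+\triangleq\max\{a,0\}$. Unless stated otherwise, constants may depend on the plant, the barrier pair and the signal limits, but not on $\eta$, $\sigma$, the detector or time.

## II. Preliminaries

This section recalls the model of [1], defines the best bound that the data support, and specifies the detectors under comparison.

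### A. State Model

The plant is

$$\dot x_p=A_0x_p+b_y(\delta)y+b_u(\delta)u,\qquad y=c_0x_p+w,\qquad x_p(0)=0, \tag{1}$$

where $A_0$ is the $n\times n$ lower shift matrix, $c_0=e_n^{\mathsf T}$, $|w|\le\bar w$ and $|u|\le\bar u$, with $\bar w,\bar u>0$. The constant parameter $\delta$ lies in $\Delta\triangleq[-1,1]^d$, and

$$\begin{bmatrix}b_y(\delta)\\ b_u(\delta)\end{bmatrix}=\bar b+\tilde B\delta .$$

We assume that the parameters are independent, meaning that $\tilde B$ has rank $d$.

The safety controller $\dot x_k=A_kx_k+b_ky$ runs at all times from $x_k(0)=0$ and offers the input $c_kx_k$. The barrier function is $\mathbf B=(x_{\mathsf{CL}}^{\mathsf T}Px_{\mathsf{CL}})^{1/2}$, where $x_{\mathsf{CL}}=(x_p,x_k)$ and $P\succ0$. They form a *barrier pair* [1] if the controller makes $\dot{\mathbf B}<0$ whenever $\varepsilon\le\mathbf B\le1$, and if $\mathbf B\le1$ implies $|c_kx_k|\le\bar u$ and the state constraint $x_p\in\mathcal X_s$.

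A *record* $r$ of length $t$ is a bounded, piecewise continuous signal $(y,u)$ on $(0,t]$. We write $r\oplus q$ for $r$ followed by $q$. A record drives the filters

$$\dot\psi_y=A_0^{\mathsf T}\psi_y+c_0^{\mathsf T}y,\qquad \dot\psi_u=A_0^{\mathsf T}\psi_u+c_0^{\mathsf T}u$$

from zero. Define the regressor $\psi\triangleq(\psi_y,\psi_u)$, and put $\phi\triangleq\tilde B^{\mathsf T}\psi$ and $\xi\triangleq(\psi,x_k)$. Variation of constants gives

$$c_0A_0^jx_p=\psi_y^{\mathsf T}A_0^jb_y(\delta)+\psi_u^{\mathsf T}A_0^jb_u(\delta),\qquad 0\le j<n .$$

Thus $x_p$ is linear in $\psi$ and affine in $\delta$. Let $\beta_r(\delta)$ be the resulting barrier value at the end of $r$. The plant with parameter $\delta$ generates $r$ exactly when its disturbance is

$$w(s,\delta)\triangleq y(s)-\bar b^{\mathsf T}\psi(s)-\phi(s)^{\mathsf T}\delta .$$

For $\sigma\ge0$, define

$$\Delta_\sigma(r)\triangleq\{\delta\in\Delta:\ \sup_s|w(s,\delta)|\le\bar w+\sigma\},\qquad \mathbf B_\sigma(r)\triangleq\max_{\delta\in\Delta_\sigma(r)}\beta_r(\delta).$$

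Then $\mathbf B_0$ is the smallest valid upper bound on $\mathbf B$. The larger bound $\mathbf B_\sigma$ discards a parameter only when the data refute it with margin $\sigma$. If $r$ ends with $\xi=0$, then

$$\Delta_\sigma(r\oplus q)=\Delta_\sigma(r)\cap\Delta_\sigma(q),\qquad \beta_{r\oplus q}=\beta_q . \tag{2}$$

Fix a regressor limit $M\in(0,\infty]$. A record is *admissible* if $\Delta_0(r)\neq\emptyset$ and if $|u|\le\bar u$ and $|\psi|\le M$ throughout.

### B. Fault Detectors

**Definition 1.** A *detector of order* $N\ge1$ assigns a state $Z(r)\in\mathbb R^N$ and an output $\bar{\mathbf B}(r)$ to each admissible record, subject to two conditions.

(a) On records of any fixed length, $Z$ is continuous in the supremum norm.

(b) If $r$ and $r'$ have the same length and state, then $\bar{\mathbf B}(r\oplus q)=\bar{\mathbf B}(r'\oplus q)$ whenever both extensions are admissible.

This includes time-varying nonlinear filters with locally Lipschitz dynamics and no finite escape, as well as peak-hold elements. The output map may be discontinuous and arbitrarily expensive to evaluate. The detector of [1] has order $3n$, counting $x_k$.

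### C. Problem Statement

**Problem 1.** Find the least order $N(\eta,\sigma)$ of a detector such that, on every admissible record,

$$\mathbf B_0(r)\le\bar{\mathbf B}(r)\le\mathbf B_\sigma(r)+\eta . \tag{3}$$

We set $N(\eta,\sigma)=\infty$ if no such detector exists. The first inequality is what safe switching requires. The second limits conservatism.

## III. Lower Bounds on Detector Order

We first show that the plant can present any linear inequality on $\delta$ to a detector while barely moving. We then choose inequalities that a detector of low order must confuse.

### A. Pulses for Linear Inequalities

**Lemma 1.** For every $\rho>0$ there is $\kappa>0$ with the following property. Each affine function $f$ with $|f|\le1$ on $\Delta$ has a record $\pi_f$ of length $3$, depending continuously on $f$, such that $|\xi|,|u|\le\rho$ throughout, $\xi(3)=0$, and

$$\sup_s|w(s,\delta)|=\bar w+\kappa f(\delta)\qquad\text{for all }\delta\in\Delta. \tag{4}$$

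*Proof.* The vector $\xi$ is the state of a linear time-invariant system with inputs $y$ and $u$. Let $\mathcal R$ be its reachable subspace. Since $(A_0^{\mathsf T},c_0^{\mathsf T})$ is controllable and $\tilde B$ has rank $d$, the map $\xi\mapsto\phi$ takes $\mathcal R$ onto $\mathbb R^d$.

Write $f(\delta)=f_0+a^{\mathsf T}\delta$, so that $|f_0|,|a|\le1$. Using a fixed linear right inverse, choose $\xi^\circ\in\mathcal R$ with $\phi^\circ=-\kappa a$. Put $\gamma=\bar w+\kappa f_0+\bar b^{\mathsf T}\psi^\circ$. For $|s-3/2|\le\kappa<1/2$, set

$$u(s)=0,\qquad y(s)=\gamma\,(1-|s-3/2|/\kappa),$$

and take the solution with $\xi(3/2)=\xi^\circ$. On this central interval it lies in $\mathcal R$, with $\xi=O(\kappa)$ and $\dot\xi=O(1)$ uniformly in $f$.

During the preceding unit interval, steer $\xi$ from zero to the left endpoint of this solution. During the following unit interval, steer it from the right endpoint to zero. Controllability on $\mathcal R$ provides smooth, compactly supported inputs that do this and are linear in the endpoints. These inputs and the resulting states are $O(\kappa)$. Set $(y,u)=0$ elsewhere. The record is affine in $f$.

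At $s=3/2$ we have $w(s,\delta)=\bar w+\kappa f(\delta)$. On the central interval, $w-y$ has size $O(\kappa)$ and slope $O(1)$, while $y\ge0$ falls away from its peak at rate $\gamma/\kappa$. For small $\kappa$, therefore, $w$ peaks at $3/2$ and is bounded below by $-O(\kappa)$. Outside this interval, $|w|=O(\kappa)$. Taking $\kappa$ small enough proves all the claims. ∎

By (2) and (4), a concatenation of pulses $\pi_{f_j}$ has

$$\Delta_\sigma=\{\delta\in\Delta:\ f_j(\delta)\le\sigma/\kappa\ \text{ for all }j\}. \tag{5}$$

### B. Indistinguishable Records

The next proof stores many independent values and then queries one of them, as is standard in streaming lower bounds such as [14]. Following the approach to continuous encodings in [15], it uses the Borsuk–Ulam theorem: every continuous map from the boundary of $[-1,1]^{N+1}$ to $\mathbb R^N$ takes the same value at some pair $v,-v$.

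**Lemma 2.** Let $d\ge2$ and $0<\rho\le\min\{M,\bar u\}$. Let $\Lambda$ be an affine bijection of $\mathbb R^d$ with $\Lambda(\Delta)\subseteq\Delta$. There is a constant $C_0$, depending on $\rho$ and $\Lambda$, for which the following holds. Suppose that $0<\ell\le1$, $0<\mu\le\ell^2/2$, and a detector has order

$$N<c_d\,\ell^{-1}\mu^{-(d-2)/2},\qquad c_d\triangleq(6\sqrt d)^{1-d}. \tag{6}$$

Then there are admissible records $r^\pm$ and points $z^\pm\in\Delta$ such that:

(a) The records have the same length and detector state. Both keep $|\xi|\le\rho$ and end with $\xi=0$.

(b) $z^+-z^-=2\ell(e_1+\vartheta e_d)$ for some $|\vartheta|\le1$.

(c) For every $\sigma\ge0$, the set $\Delta_\sigma(r^\pm)$ contains $\delta^\pm\triangleq\Lambda(z^\pm)$ and lies within distance $C_0\ell\sigma/\mu$ of it.

*Proof.* We build a family of line segments, attach an adjustable inequality to each, and then isolate one segment.

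Write $z=(p,h)\in\mathbb R^{d-1}\times\mathbb R$. Consider the points of the lattice $3\ell\,\mathbb Z\times(2\sqrt\mu\,\mathbb Z)^{d-2}$ whose coordinates are at most $1/(2\sqrt d)$ in magnitude. Their number is at least the right side of (6). Choose a set $\mathcal G$ of $N+1$ of them. For $g\in\mathcal G$ and $\tau,a\in[-1,1]$, define

$$\begin{aligned}
T_g(p)&=\tfrac12\big(|p|^2-|p-g|^2\big),\\
z_g(\tau)&=\big(g+\tau\ell e_1,\ T_g(g+\tau\ell e_1)\big),\\
f_{g,a}(p,h)&=T_g(p)-h+\mu\big(1-a(p_1-g_1)/\ell\big).
\end{aligned}$$

The functions $T_g$ and $f_{g,a}$ are affine. The segment $z_g$ lies in $\Delta$, because $|g|\le1/2$ and either $g_1=0$ or $\ell\le1/6$. We claim that

$$f_{g,a}(z_g(\tau))=\mu(1-a\tau),\qquad f_{g',a}(z_g(\tau))\le0\quad\text{for }g'\ne g. \tag{7}$$

The equality is immediate. For the inequality, put $p=g+\tau\ell e_1$. If $g_1'=g_1$, the value is at most $-\frac12|g-g'|^2+2\mu\le0$. Otherwise $D\triangleq|p_1-g_1'|/\ell\ge2$, and the value is at most

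$$\tfrac12\ell^2(1-D^2)+\mu(1+D)=(1+D)\big(\mu-\tfrac12\ell^2(D-1)\big)\le0 .$$

All affine functions in this proof have coefficients bounded by an absolute constant. Hence a single constant $C_1$, depending on $\Lambda$, bounds every $|f\circ\Lambda^{-1}|$ on $\Delta$. To *impose* $f$ means to append the pulse for $f\circ\Lambda^{-1}/C_1$.

For $v$ on the boundary of $[-1,1]^{\mathcal G}$, let $r_v$ impose the functions $f_{g,v_g}$ in a fixed order. Some $g$ has $|v_g|=1$, and (5) and (7) give $\Lambda(z_g(v_g))\in\Delta_0(r_v)$. Thus $r_v$ is admissible. The map $v\mapsto Z(r_v)$ is continuous, so $Z(r_v)=Z(r_{-v})$ for some $v$. After changing the sign of $v$ if necessary, fix $g$ with $v_g=1$.

Let $q_g$ impose the $2d$ functions

$$\pm(h-T_g(p)),\qquad \pm(p_1-g_1)-\ell,\qquad \pm(p_j-g_j)\quad(2\le j\le d-1).$$

They are all nonpositive exactly on the segment $z_g$. Set $r^\pm=r_{\pm v}\oplus q_g$ and $z^\pm=z_g(\pm1)$. Then (b) holds with $\vartheta=g_1$, and (7) gives $\delta^\pm\in\Delta_0(r^\pm)$.

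The detector states agree before the common suffix $q_g$. By Definition 1(b), the outputs therefore agree after every common admissible continuation of $r^+$ and $r^-$. This is the sense in which "same detector state" is to be read in (a), and it is the only sense used below. For a detector given by a state recursion, the state vectors themselves agree. The rest of (a) follows from Lemma 1.

Finally, let $\Lambda(p,h)\in\Delta_\sigma(r^\pm)$. Every imposed function is at most $s_0\triangleq C_1\sigma/\kappa$ at $(p,h)$. Put $\tau=(p_1-g_1)/\ell$. Adding the inequalities for $f_{g,\pm1}$ and $h-T_g$ gives $\mu(1\mp\tau)\le2s_0$. We also have $\ell(|\tau|-1)\le s_0$. Since $\ell/\mu\ge1$, it follows that

$$\ell|\tau\mp1|\le2s_0\ell/\mu,\qquad |p_j-g_j|\le s_0\ \ (j\ge2),\qquad |h-T_g(p)|\le s_0 .$$

As $T_g$ is $1$-Lipschitz, these bounds prove (c). ∎

The lemma also holds for a digital detector, which has at most $2^N$ states at each time and no continuity requirement. Two of the $2^{N+1}$ sign vectors $v$ then give the same state, and we query a coordinate where they differ. Consequently, every lower bound below also holds with $N$ counting bits.

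With three or more parameters, the two confused plants can be placed anywhere.

**Lemma 3.** Let $d\ge3$, $\rho>0$, and let $\delta^a\neq\delta^b$ lie in $\Delta$. There is $c>0$, depending on these data, such that every detector of order $N$ has admissible records $r^\pm$ as in Lemma 2(a) with the following property. For $\sigma\le cN^{-2/(d-2)}$, the set $\Delta_\sigma(r^+)$ lies within $\rho$ of $\delta^a$, and $\Delta_\sigma(r^-)$ lies within $\rho$ of $\delta^b$.

*Proof.* We may assume $\rho\le\min\{M,\bar u\}$. Let $\Lambda(\Delta)$ be a thin box inside $\Delta$ whose faces $z_1=1$ and $z_1=-1$ lie within $\rho/2$ of $\delta^a$ and $\delta^b$, respectively. Apply Lemma 2 with $\ell=1$ and $\mu=(c_d/(2N))^{2/(d-2)}\le1/2$. Part (b) forces $z_1^\pm=\pm1$. Part (c) gives the claim for $\sigma\le\rho\mu/(2C_0)$. ∎

### C. Order Bound

**Proposition 1.** Let $d\ge2$ and $M\in(0,\infty]$. There are $c,c'>0$ such that, for $0\le\eta\le c'$ and $0<\sigma\le c'$,

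$$N(\eta,\sigma)\ge c\,\frac{\sigma^{-(d-2)/2}}{\eta+\sqrt\sigma}.$$

*Proof.* Choose a record $q$ that ends with $\phi\ne0$. Scale it down until it is admissible and $\Delta_0(q)=\Delta$. The final value of $c_0x_p$ has gradient $\phi$ in $\delta$, so $\beta_q^2$ is a nonconstant quadratic. Hence $\beta_q$ is smooth with nonzero gradient near some interior point $\delta^c$ of $\Delta$.

Let $\Lambda(z)=\delta^c+Jz$, where $J$ is a small positive multiple of an orthogonal matrix whose first column points along $\nabla\beta_q(\delta^c)$. By continuity, there is $c_1>0$ such that $\nabla\beta_q^{\mathsf T}J(e_1+\vartheta e_d)\ge c_1$ on $\Lambda(\Delta)$ for all $|\vartheta|\le1$. Let $L$ be a Lipschitz constant of $\beta_q$. Take $C_0$ from Lemma 2 with $\rho=\min\{M,\bar u\}$, and set

$$\mu=2LC_0\sigma/c_1,\qquad \ell=\max\{\eta/c_1,\sqrt{2\mu}\}.$$

For small $c'$ we have $\ell\le1$.

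Suppose that a detector satisfies both (3) and (6). By (2), the records $r^\pm\oplus q$ from Lemma 2 are admissible, and so they have the same output. However,

$$\begin{aligned}
\bar{\mathbf B}(r^+\oplus q)&\ge\beta_q(\delta^+)\ge\beta_q(\delta^-)+2c_1\ell,\\
\bar{\mathbf B}(r^-\oplus q)&\le\beta_q(\delta^-)+LC_0\ell\sigma/\mu+\eta\le\beta_q(\delta^-)+\tfrac32c_1\ell .
\end{aligned}$$

This contradiction shows that (6) fails, which is the stated bound. ∎

## IV. Fault Detection with Optimal Order

In this section, $M<\infty$ and $0<\sigma\le1$ for the constructed detectors. They consist of the linear filter $\xi$ and a bank of peak-hold elements.

### A. Peak-Hold Estimator

Fix a subspace $\mathcal V\subseteq\mathbb R^d$ of dimension $k\ge1$, and let $\phi_{\mathcal V}$ be the orthogonal projection of $\phi$ onto it. Put $\bar\phi=\|\tilde B\|M$ and $\mu=\sigma/(2\bar\phi+6\sqrt d)$. For a record of length $t$, define

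$$F_\tau(\delta)\triangleq\sup_{0<s\le t}\frac{\big(|w(s,\delta)|-\bar w-\tau\big)_+}{|\phi_{\mathcal V}(s)|+\mu},\qquad\delta\in\mathbb R^d .$$

For fixed $\delta$, this is a running maximum that depends continuously on the record. A point of $\Delta$ belongs to $\Delta_\tau$ exactly when $F_\tau$ vanishes there.

We sample this function on a surrounding sphere, an idea due to Dudley [11] and Bronshtein and Ivanov [12]. For a translate $H=h+\mathcal V$ with $h\perp\mathcal V$, let $\mathcal G_H$ be a $\sqrt\mu$-net of the sphere in $H$ with center $h$ and radius $2\sqrt d$. It can be chosen with $O(\sigma^{-(k-1)/2})$ points, and with two points when $k=1$. We store $F_{\sigma/2}(g)$ for $g\in\mathcal G_H$ and define

$$\hat F(\delta)\triangleq\max_{g\in\mathcal G_H}\big(F_{\sigma/2}(g)-|g-\delta|\big)_+ .$$

**Lemma 4.** For every admissible record, $F_\sigma\le\hat F\le F_{\sigma/2}$ on $H\cap\Delta$.

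*Proof.* The function $F_{\sigma/2}$ is nonnegative and $1$-Lipschitz along $\mathcal V$, which gives the second inequality.

For the first, fix $s$ and $\delta\in H\cap\Delta$. Since $w$ is affine in $\delta$, there is a unit vector $a\in\mathcal V$ such that

$$|w(s,\delta+v)|\ge|w(s,\delta)|+|\phi_{\mathcal V}(s)|\,a^{\mathsf T}v\qquad\text{for all }v\in\mathcal V.$$

Because $|\delta-h|\le\sqrt d$, the point $\delta+Ra$ lies on the sphere for some $R\ge1$. Choose $g\in\mathcal G_H$ within $\sqrt\mu$ of it, and put $v=g-\delta$. Then $|v|\le3\sqrt d$ and

$$2R\,(|v|-a^{\mathsf T}v)\le|v-Ra|^2\le\mu .$$

Consequently,

$$|w(s,g)|-\big(|\phi_{\mathcal V}(s)|+\mu\big)|v|\ \ge\ |w(s,\delta)|-(\bar\phi+3\sqrt d)\mu\ =\ |w(s,\delta)|-\sigma/2 .$$

Subtract $\bar w+\sigma/2$, divide by $|\phi_{\mathcal V}(s)|+\mu$, and take positive parts and the supremum over $s$. ∎

### B. Barrier Function Estimation

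To save a dimension, we run this estimator only on a grid of hyperplanes. The difficulty is that $\Delta_0$ may miss every one of them. We handle it by comparing estimates on parallel hyperplanes.

**Proposition 2.** Let $d\ge2$ and $M<\infty$. There is $C$ such that, for $0\le\eta\le1$ and $0<\sigma\le1$,

$$N(\eta,\sigma)\le C\,\frac{\sigma^{-(d-2)/2}}{\eta+\sqrt\sigma}.$$

*Proof.* We give two detectors and use the smaller. Each derives a set of parameters from its state and outputs the supremum of $\beta_r$ over that set. The function $\beta_r$ is determined by the $3n$ states $\xi$.

The first detector takes $\mathcal V=\mathbb R^d$ and uses the set $\{\delta\in\Delta:\hat F(\delta)=0\}$. By Lemma 4, this set lies between $\Delta_0$ and $\Delta_\sigma$. Thus (3) holds with $\eta=0$, at order $O(\sigma^{-(d-1)/2})$.

For the second detector, suppose $\eta>0$. Since $|\psi|\le M$, the functions $\beta_r$ have a common Lipschitz constant $L$. Put $\ell=\eta/(3\sqrt d\,L)$ and

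$$\mathcal H_i\triangleq\{\delta\in\Delta:\ \delta_i\in\ell\mathbb Z\},\qquad i=1,\dots,d .$$

Run the estimator with $\mathcal V=e_i^\perp$ on each hyperplane of $\mathcal H_i$. This gives a function $\hat F_i$ on $\mathcal H_i$. For a fixed $i$, all these hyperplanes share the same functions $F_\tau$. The total order is $O(\eta^{-1}\sigma^{-(d-2)/2})$.

Call $\delta\in\Delta$ *retained* if, for every $i$,

$$\hat F_i(p)\le\tfrac12\hat F_i(p')\quad\text{whenever}\quad p,p'\in\mathcal H_i,\quad p=\delta+\theta(p'-\delta),\quad 0\le\theta\le\tfrac12 . \tag{8}$$

The detector uses the set of retained points.

First, every $\delta\in\Delta_0$ is retained. For $p,p'$ as in (8), convexity gives $|w(s,p)|-\bar w\le\theta\,(|w(s,p')|-\bar w)$. Hence

$$\big(|w(s,p)|-\bar w-\sigma/2\big)_+\le\tfrac12\big(|w(s,p')|-\bar w-\sigma\big)_+ .$$

Lemma 4 now yields

$$\hat F_i(p)\le F_{\sigma/2}(p)\le\tfrac12F_\sigma(p')\le\tfrac12\hat F_i(p').$$

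This proves the first inequality in (3).

Second, every retained point $\delta$ is within $3\ell$ of $\Delta_\sigma$ in the maximum norm. Pick $\delta^0\in\Delta_0$, and let $i$ maximize $D=|\delta_i-\delta_i^0|$. If $D<3\ell$, there is nothing to prove. Otherwise, the segment from $\delta$ to $\delta^0$ contains a point $p\in\mathcal H_i$ within its first fraction $\ell/D\le1/3$. It also contains a point $p'\in\mathcal H_i$ within its last fraction $\ell/D$. Both endpoints are retained, so (8) applies from each end:

$$\hat F_i(p)\le\tfrac12\hat F_i(p')\le\tfrac14\hat F_i(p).$$

Thus $\hat F_i(p)=0$, and Lemma 4 gives $p\in\Delta_\sigma$. Moreover, $\|p-\delta\|_\infty\le\ell$.

The output is therefore at most $\mathbf B_\sigma+3\sqrt d\,L\ell=\mathbf B_\sigma+\eta$. ∎

### C. Accuracy Limit without a Margin

Propositions 1 and 2 solve Problem 1 up to constants for small tolerances. For $d\ge3$, we can also locate the tolerance at which the obstruction disappears. Define

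$$\Gamma\triangleq\sup\big\{\beta_r(\delta)-\beta_r(\delta'):\ r\text{ admissible},\ \delta,\delta'\in\Delta_0(r)\big\}.$$

This is the largest disagreement in barrier value between two plants that explain the same data. It is finite because $M<\infty$, and the record $q$ in the proof of Proposition 1 shows that it is positive.

**Proposition 3.** Let $d\ge3$ and $M<\infty$.

(a) If $0\le\eta<\Gamma$, then $N(\eta,0)=\infty$. Moreover, $N(\eta,\sigma)\ge c_\eta\sigma^{-(d-2)/2}$ for some $c_\eta>0$ and all $\sigma>0$.

(b) If $\eta>\Gamma$, then $N(\eta,0)<\infty$.

*Proof.* For (a), choose an admissible $q$ and $\delta^a,\delta^b\in\Delta_0(q)$ with $\beta_q(\delta^a)>\beta_q(\delta^b)+\eta$. Scale $q$ by a factor slightly below $1$. Then there is $\rho>0$ such that consistency and this strict inequality persist when both parameters move by at most $\rho$ within $\Delta$.

Given a detector of order $N$, take $r^\pm$ from Lemma 3. The records $r^\pm\oplus q$ are admissible and have the same output. Yet

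$$\mathbf B_0(r^+\oplus q)>\mathbf B_\sigma(r^-\oplus q)+\eta\qquad\text{for }\sigma\le cN^{-2/(d-2)}.$$

Hence (3) requires $\sigma>cN^{-2/(d-2)}$, which gives both claims.

For (b), let $r$ be admissible, $\delta\in\Delta_\sigma(r)$ and $\delta'\in\Delta_0(r)$. Both points belong to $\Delta_0(\theta r)$, where $\theta=\bar w/(\bar w+\sigma)$. Since $\beta_{\theta r}=\theta\beta_r$, we obtain $\mathbf B_\sigma\le\mathbf B_0+(1+\sigma/\bar w)\Gamma$. The first detector of Proposition 2, with $\sigma$ small enough, therefore suffices. ∎

## V. Example

We now construct plants on which the detector of [1] already attains the finite-order limit, up to a disturbance term.

### A. System Model

Fix $0<\lambda<1$, $\bar w<1/15$, $\bar u\ge\bar w^{-1/2}$ and $M\in[2,\infty]$. In (1), take $n=d=3$ and

$$b_y=-\begin{bmatrix}6\\11\\6\end{bmatrix},\qquad b_u=Sk,\qquad S=\begin{bmatrix}6&-6&2\\5&-8&3\\1&-2&1\end{bmatrix},\qquad k\in[\lambda,1]^3 .$$

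Here $k$ is an affine rescaling of $\delta$. In the coordinates $\chi=S^{-1}x_p$, the plant is

$$\dot\chi_i=-i\chi_i+k_iu+l_iw,\qquad y=\chi_1-2\chi_2+\chi_3+w,\qquad l=-\big(\tfrac12,\,4,\,\tfrac{27}2\big). \tag{9}$$

Extend $\nu_1=\mathbf 1/\sqrt3$ to an orthonormal basis $\nu_1,\nu_2,\nu_3$. Let $\mathcal X_s$ be given by $|\nu_i^{\mathsf T}\chi|\le1$ for $i=1,2,3$.

Take $A_k=-I$, $b_k=0$, $c_k=0$ and $\mathbf B^2=|\chi|^2+|x_k|^2$. Under this controller, $\dot{\mathbf B}\le-\mathbf B+|l|\bar w$ with $|l|<15$. We thus have a barrier pair with $\varepsilon=15\bar w$. Its projection $|\chi|\le1$ is the ellipsoid of largest volume in $\mathcal X_s$.

### B. Safety Control

Until a switching system first intervenes, the plant receives the operator's input. The decision to intervene is therefore a binary function of the record, which we call a *trigger*. Its order is defined as in Definition 1.

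A trigger is *safe* if it fires by the end of every admissible record for which some consistent plant has left $\mathcal X_s$. Every switching system that enforces $\mathcal X_s$ has a safe trigger, whatever barrier function or safety controller it uses.

For each admissible record on which a trigger fires, take the supremum of $\mathbf B_0$ over its initial segments. The *level* of the trigger is the infimum of these values. The rule $\mathbf B_0\ge1$, which uses the whole record, is safe and has level at least $1$.

**Proposition 4.** For the system of Sec. V-A, the following statements hold.

(a) The detector of [1], with estimator gain $b_z=-b_y$, error radius $r_e=7\bar w$ and threshold $1$, gives a safe trigger of level at least $\lambda-12\bar w$.

(b) Every safe trigger of finite order $N$ has level at most $\lambda+\bar w$. It even fires on a record along which $\mathbf B_\sigma\le\lambda+\bar w$ with $\sigma=c/N^2$, where $c>0$ is independent of the trigger.

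*Proof.* Define $\dot\zeta_i=-i\zeta_i+u$ with $\zeta(0)=0$.

For (a), the estimate in [1] obeys

$$\dot{\hat x}_p=(A_0-b_zc_0)\hat x_p+(b_y+b_z)y+b_uu .$$

With $b_z=-b_y$, this gives $\hat\chi_i=k_i\zeta_i$. The estimator inequality of [1, Proposition 2], with multiplier $\mu_e=1$, reduces to $\sum_i l_i^2/(2i-1)<49$, which holds. The vertex bound is $\bar{\mathbf B}=|\zeta|+7\bar w$.

By (9), $|\chi_i-\hat\chi_i|\le|l_i|\bar w/i$, so $|\chi-\hat\chi|<5\bar w$. Thus $\bar{\mathbf B}\ge\mathbf B$, and the trigger is safe. When it fires, every consistent plant has

$$\mathbf B\ge\lambda|\zeta|-5\bar w\ge\lambda(1-7\bar w)-5\bar w\ge\lambda-12\bar w .$$

For (b), let $q$ be the record with $u=\bar u$ and $y=\lambda(\zeta_1-2\zeta_2+\zeta_3)$, stopped when $\nu_1^{\mathsf T}\zeta$ first equals $1$. We have

$$\bar us-\tfrac i2\bar us^2\le\zeta_i(s)\le\bar us .$$

Since $\bar u>3$, the sum of the $\zeta_i$ exceeds $2$ at time $1/\bar u$. Hence $q$ is shorter than $1/\bar u$. Along $q$ we have $|y|\le2<\bar u$, and integration gives $|\psi|<2$. The entries of $\zeta$ lie in an interval of length $3/(2\bar u)$, so

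$$|\zeta|^2\le1+3\big(3/(4\bar u)\big)^2<(1+\bar w)^2 .$$

The plant $k=\lambda\mathbf 1$ generates $q$ with $w=0$. It has $\mathbf B=\lambda|\zeta|<\lambda+\bar w$ throughout.

Now consider $k=\mathbf 1$. Since $S\mathbf 1=2e_1$, subtracting the two copies of (1) shows that this plant generates $q$ with

$$w(s)=-(1-\lambda)\,\bar u s^3/3\in(-\bar w,0).$$

Each $l_iw$ is positive, so (9) gives $\chi_i>\zeta_i$. At the end of $q$, this plant has $\nu_1^{\mathsf T}\chi>1$ and lies outside $\mathcal X_s$.

These strict inequalities persist within some distance $\rho$ of the two parameters. Decrease $\rho$ so that $|\xi|\le\rho$ implies $\mathbf B\le\lambda$ for every parameter. Apply Lemma 3 with $\delta^a$ corresponding to $k=\mathbf 1$ and $\delta^b$ to $k=\lambda\mathbf 1$.

A safe trigger must fire along $r^+\oplus q$. If it fires during $r^+$, then $\mathbf B_\sigma\le\lambda$ up to that time. Otherwise it fires during $q$, and hence also at the same time along $r^-\oplus q$. On that record, $\mathbf B_\sigma\le\lambda+\bar w$ throughout. ∎

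For instance, take $\lambda=0.1$, $\bar w=10^{-4}$ and $\bar u=100$. The detector of [1] has level at least $0.0988$. No finite-order safe trigger has level above $0.1001$, although unlimited memory achieves $1$.

The third parameter is essential to (b). If we impose $k_1=k_3$ and take $M<\infty$, Proposition 2 gives a safe trigger that fires only when $\mathbf B_\sigma\ge1-\eta$. Its order is $O(1/\eta)$, however small $\sigma>0$ is.

## VI. Discussion

The obstruction arises in ordinary models. A second-order plant with independently uncertain stiffness, damping and input gain already has $d=3$. It also needs neither ever faster signals nor very long experiments. The pulses have a Lipschitz constant independent of $N$ and $\sigma$, and the records in Lemma 2 have length $3(N+1+2d)$. In the setting of Proposition 3(a) with $\sigma=0$, the order must therefore grow at least linearly with the mission length.

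Our upper bounds need $M<\infty$. This restricts the iterated integrals of $y$ and $u$, and it excludes, for example, a nonzero constant input held forever. Safety need not depend on this restriction, since one more peak-hold element can detect $|\psi|>M$ and revert to the bound of [1]. We do not claim that Proposition 1 is tight for $M=\infty$.

All results concern deterministic detectors under worst-case disturbances, and they count states rather than arithmetic. Evaluating the output of the optimal-order detector efficiently remains open, as does the corresponding law under the independent process disturbances of [3].

## References

[1] B. He and T. Tanaka, "Barrier pairs for safety control of uncertain output feedback systems," *American Control Conference*, 2023.

[2] A. S. Morse, "Global stability of parameter-adaptive control systems," *IEEE Trans. Automatic Control*, 1980.

[3] B. He and T. Tanaka, "Safety control of uncertain MIMO systems using dynamic output feedback barrier pairs," arXiv:2308.00326.

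[4] B. T. Lopez, J.-J. E. Slotine, and J. P. How, "Robust adaptive control barrier functions: An adaptive and data-driven approach to safety," *IEEE Control Systems Letters*, 2021.

[5] E. Walter and H. Piet-Lahanier, "Exact recursive polyhedral description of the feasible parameter set for bounded-error models," *IEEE Trans. Automatic Control*, 1989.

[6] E. Fogel and Y. F. Huang, "On the value of information in system identification: Bounded noise case," *Automatica*, 1982.

[7] A. Vicino and G. Zappa, "Sequential approximation of feasible parameter sets for identification with set membership uncertainty," *IEEE Trans. Automatic Control*, 1996.

[8] T. M. Chan and E. Y. Chen, "Multi-pass geometric algorithms," *Discrete & Computational Geometry*, 2007.

[9] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617.

[10] N. E. Çekirge, W. Gay, and D. P. Woodruff, "Multipass linear sketches for geometric LP-type problems," arXiv:2507.11484.

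[11] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, 1974.

[12] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal*, 1975.

[13] H. Zarrabi-Zadeh, "An almost space-optimal streaming algorithm for coresets in fixed dimensions," *Algorithmica*, 2011.

[14] P. K. Agarwal and R. Sharathkumar, "Streaming algorithms for extent problems in high dimensions," *Algorithmica*, 2015.

[15] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, 1989.
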